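# Optimal Simultaneous Inference for Multi-Experiment Networks with Arbitrarily Dependent Edge Tests

Claude

*Autonomous unpublished manuscript*

## Abstract

When $p$ neurons are recorded in $M$ experiments, deciding which edge is present in which experiment requires $p^2M$ tests. The networks are usually similar, and hierarchical procedures use this similarity to soften the Bonferroni correction. We ask how much of the correction can be removed by any procedure that controls the family-wise error rate, when experiments are independent and the tests within an experiment are arbitrarily dependent. We propose a two-level procedure that is valid in finite samples. For identically distributed experiments with exchangeable $p$-values, whatever their distribution, it nearly matches the discoveries of every valid procedure run at a polylogarithmically smaller level. We then find the sharp signal threshold for networks that share a core of $s$ edges up to $\Delta$ discrepancies. The effective number of tests is $\max\{p^{2/M},\Delta,s^{1/2}M^{1/4}\}$, and we determine exactly how it grows when some experiments are arbitrary. Combined with screening, the procedure attains this threshold without knowing the core, the discrepancies or the outlying experiments.

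## 1 Introduction

Spike trains are seldom recorded under a single condition. Bolding and Franks (2018), for example, stimulate the same olfactory neurons 80 times. Each experiment can be described by a multivariate Hawkes process (Hawkes, 1971), whose nonzero connectivity coefficients form a network, and each coefficient can be tested with the de-correlated score statistic of Wang et al. (2025). With $p$ neurons and $M$ experiments there are $p^2M$ hypotheses. Because individual experiments are short, the resulting multiplicity correction is a serious obstacle.

Wang and Shojaie (2021) reduce this correction by arranging the experiments on a tree that reflects their similarity. Their critical value at level $l$ of the tree is $\alpha(M-l+1)/(Mp^2)$. It controls the family-wise error rate (FWER) when the tree is an oracle tree. For any other tree they bound the FWER by $\alpha\{1+d^*M(M-1)/(2p)\}$, where $d^*$ is the largest in-degree. Their procedure thus removes up to a factor $M$ from the Bonferroni correction and retains the factor $p^2$. This raises a question that, to our knowledge, has not been asked: *what is the smallest correction that similar networks permit?*

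Several lines of work bear on this question. Cross-screening selects hypotheses in one sample and tests them in another (Zhao et al., 2018; Bogomolov and Heller, 2018). Adaptive Bonferroni procedures divide $\alpha$ by an estimate of the number of true nulls (Finner and Gontscharuk, 2009; Guo, 2009), and have recently been combined with screening under conditional independence (arXiv:2612.31759). The closest work is that of Guo and Sarkar (2020), who allow independent blocks with arbitrary dependence inside each block. However, their divisor is never smaller than the block size. Exactly optimal procedures have been derived for specified alternatives (Rosset et al., 2022; Dubey and Huo, 2026a) and composed across small blocks (Dubey and Huo, 2026b). For a single sparse experiment, Gao (2019) shows that no thresholding rule improves on the Bonferroni signal threshold. None of these results gives the limit for many experiments with unspecified dependence.

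In Section 3, we propose a procedure that bounds, for each $u$, the number of experiments containing at least $u$ true nulls. In Section 4, we show that these bounds capture, up to logarithmic factors in the level, all the power available from exchangeable $p$-values. This result is non-asymptotic and assumes no model for the alternatives.

In Section 5, we answer the question for networks with a common core of $s$ edges. The answer reverses the roles of the two factors above. For identical networks with $s\asymp p$, four experiments suffice to reduce $p^2$ to $p^{1/2}$, whereas a factor $M^{1/4}$ can never be removed. When some experiments are outlying, the optimal correction can be polynomially smaller than the number of true nulls on the core, which is the quantity that an adaptive Bonferroni procedure would estimate after screening. Proofs are given in Appendix A.

## 2 Background: Testing Edges in Multi-Experiment Networks

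Let $\beta_k^{(m)}$, $k=1,\dots,n=p^2$, be the connectivity coefficients in experiment $m$. Let $P_{km}$ be a one-sided $p$-value for $H_{km}:\beta_k^{(m)}\le0$. Inhibitory edges can be sought by a second run with the signs reversed. We call $(k,m)$ a *true edge* if $H_{km}$ is false and a *null* otherwise. The $p$-values form an array whose rows are candidate edges and whose columns $P_m$ are experiments.

**Assumption 1.** The columns are independent, and $\mathbb P(P_{km}\le t)\le t$ for every null $(k,m)$ and every $t\in[0,1]$.

Assumption 1 places no restriction on the dependence within a column, or on the $p$-values of true edges. Like the theory of Wang and Shojaie (2021), it accommodates any valid test. Independence across experiments is not needed for their FWER bounds, but it underlies the $\chi^2_M$ calibration of their global statistic.

A possibly randomized procedure has *level* $\alpha$ if it rejects some null with probability at most $\alpha$, for every set of nulls and every distribution satisfying Assumption 1. Throughout, $\bar\Phi$ denotes the standard normal survival function.

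## 3 A Two-Level Testing Procedure

We first consider a generic array with $r$ rows and $M$ columns. In Section 3.3, the rows will be the edges that survive screening.

### 3.1 Counting Experiments with Absent Edges

For $x\in[0,1]^r$, let $x^{[1]}\ge\dots\ge x^{[r]}$ be its ordered coordinates. Denote the empirical distribution function of the $u$ largest by
$$F_{x,u}(t)=\frac1u\,\#\{i\le u: x^{[i]}\le t\},\qquad \bar F_{x,u}=1-F_{x,u}.$$
Let $\ell=1+\lfloor\log_2r\rfloor$ and $h=\lceil\log_2(2M)\rceil$, and define
$$\mathcal U=\{1,2,4,\dots,2^{\ell-1}\},\qquad \mathcal Q=\{2^{-1},\dots,2^{-h}\},\qquad L=\log(4\ell h/\alpha).$$

If many experiments each contain $u$ nulls, then their $u$ largest $p$-values, pooled together, cannot be much smaller than a uniform sample. Accordingly, let $\widehat G(u)$ be the maximum of $\sum_m w_m$ over $w\in[0,1]^M$, subject to
$$\sum_m w_m\{F_{P_m,u}(q)-2q\}\le L,\qquad \sum_m w_m\{q/2-\bar F_{P_m,u}(1-q)\}\le L\qquad (q\in\mathcal Q).\tag{1}$$
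This is an upper confidence bound for the number of experiments with at least $u$ nulls. Counting nulls through large $p$-values goes back to Schweder and Spjøtvoll (1982), and Meinshausen and Rice (2006) give confidence bounds that use many thresholds at once.

### 3.2 The Rejection Rule

Define the score
$$R_{km}=\max_{u\in\mathcal U}\ \widehat G(u)\,\min\left\{uP_{km},\ P_m^{[\lceil u/2\rceil]}\right\}.\tag{2}$$
The *two-level procedure* rejects $H_{km}$ if $R_{km}\le\alpha/(8\ell)$.

The minimum in (2) offers two ways to dismiss the possibility that $(k,m)$ is one of about $u$ nulls in its experiment. Either $P_{km}$ survives a correction for $u$ tests, or the experiment has too few large $p$-values to contain $u$ nulls. The factor $\widehat G(u)$ then corrects for the number of experiments in which such an error could occur. For $M=1$, the rule is a variant of Hommel's (1986) procedure, built on the order-statistic test of Rüger (1978).

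**Theorem 1.** *For all $r$ and $M$, the two-level procedure has level $\alpha$.*

### 3.3 Screening and Computation

To use the similarity among networks, we borrow the cross-screening device of Zhao et al. (2018) and Bogomolov and Heller (2018).

**Algorithm 1.** Report all rejections from the following two steps.

1. For each experiment, keep the rows whose $p$-values are at most $n^{-1/M}$ in all the other experiments. Apply the two-level procedure at level $\alpha/(2M)$ to the kept rows of this one experiment.
2. Split the experiments into two fixed halves, whose sizes differ by at most one. For each half, keep the rows whose $p$-values are at most $2^{-8}n^{-16/M}$ in a strict majority of the other half. Apply the two-level procedure at level $\alpha/4$ to the kept rows of this half.

Each set of kept rows is independent of the columns in which it is tested. Theorem 1 therefore applies conditionally, and Algorithm 1 has level $\alpha$ by the union bound.

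The algorithm has no tuning parameters. After sorting, each call solves $\ell$ linear programs with at most $M$ bounded variables and $2h$ constraints. Unlike the hierarchical procedure, it requires all $p^2M$ $p$-values to be computed.

## 4 Optimality for Every Distribution

The score (2) uses only a few features of the array. Our next result shows that little is lost by ignoring the others, even against a competitor designed with full knowledge of the distribution. A measure on $[0,1]^r$ is *exchangeable* if it is invariant under permutations of the coordinates.

**Theorem 2.** *Let the columns be independent draws from any exchangeable distribution $Q$ on $[0,1]^r$. Let $\widehat{\mathcal R}$ be the rejection set of the two-level procedure at level $\alpha$. Let $\mathcal R$ be the rejection set of any procedure of level $\alpha'$, which may depend on $Q$. Then, for a universal constant $C$,*
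$$\frac{\mathbb E\,|\mathcal R\setminus\widehat{\mathcal R}|}{rM}\le C\left(\ell^3L\,\frac{\alpha'}{\alpha}\right)^{1/2}.$$

For fixed $\alpha$, the factor $\ell^3L$ is of order $\log^3r\,\log\log(rM)$. Hence, a single procedure competes with all valid procedures at a polylogarithmic cost in the level. The distribution $Q$ may mix any number of network types, signal strengths and dependence structures.

Exchangeability removes the information carried by the row labels, which Algorithm 1 extracts by screening. For a non-exchangeable $Q$, randomly permuting each column shows that the bound still holds against all competitors that treat the entries within each column symmetrically.

The closest analogue of Theorem 2 that we know concerns a single global null under arbitrary dependence. There, the Simes function bounds every symmetric merging function from below, and is itself valid after a logarithmic correction (Vovk et al., 2022).

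## 5 The Effective Multiplicity of Similar Networks

We now return to the full array and state our assumptions on the networks. They are used only to evaluate power. Let $S^{(m)}$ be the set of true edges in experiment $m$.

**Assumption 2.** There are a core $S$, with $s/2\le|S|\le s$, and a set of at least $M-J$ *regular* experiments such that $\sum_{m\text{ regular}}|S^{(m)}\triangle S|\le\Delta$.

The other experiments are unrestricted, and it is not known which ones they are.

**Assumption 3.** In regular experiments, the $p$-value of each true edge is stochastically no larger than $\bar\Phi(Z)$, where $Z\sim N(\theta,1)$. If a row contains a true edge of a regular experiment, its null $p$-values in regular experiments are uniform.

Assumption 3 is a minimum signal condition, modeled on the normal limit of the score statistic. In that limit, $\theta^2$ is proportional to the length of an experiment.

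The *power* of a procedure is the expected fraction of true edges in regular experiments that it discovers. Its *worst-case power* is the infimum over all distributions satisfying Assumptions 1–3. Write $J\vee1=M^\gamma$ and define
$$\mathcal K=\begin{cases}\left(s^{1/2}M^{1/4}\right)^{1/(1-\gamma)},&\gamma\le\dfrac{\log M}{2\log(sM)},\\[2ex]\exp\left\{\tfrac14\left(\sqrt{\log J}+\sqrt{\log(s^2J)}\right)^2\right\},&\text{otherwise},\end{cases}\qquad\mathcal N=\max\left\{p^{2/M},\,\Delta,\,\mathcal K\right\}.\tag{3}$$

**Theorem 3.** *Fix $c_0,C_0>0$ and $\epsilon\in(0,1)$. Let $p\to\infty$ with $p^{c_0}\le s\le p^2/2$, $2\le M\le p^{C_0}$, $\Delta=o(sM)$ and $J=o(M)$.*

*(a) If $\theta^2\ge(2+\epsilon)\log\mathcal N$ and $\log(1/\alpha)=o(\log p)$, the worst-case power of Algorithm 1 tends to one.*

*(b) If $\theta^2\le(2-\epsilon)\log\mathcal N$ and $\alpha$ is fixed, every procedure of level $\alpha$ has worst-case power at most $\alpha+o(1)$, even if it depends on $s,\Delta,J$ and $\theta$.*

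A Bonferroni correction for $\mathcal N$ tests has its threshold at $\theta^2=2\log\mathcal N$, so $\mathcal N$ is the effective number of tests. Below the threshold, nothing improves asymptotically on rejecting all hypotheses with probability $\alpha$.

The term $p^{2/M}$ is the cost of locating the core, and $\Delta$ is the cost of edges that are actually missing. The term $\mathcal K$ is the cost of edges that could be missing without being noticed. Its form for $J=0$ has the following informal explanation. Suppose that $e^{y^2/2}$ experiments each lack $e^{(\theta^2-y^2)/2}$ core edges, so that about one null reaches the $z$-score $\theta$. Dependence allows the other nulls in its experiment to rise to $y$. They are then hidden among the weak true edges of that experiment if $\theta(\theta-y)<\log s$. Validity forces nulls elsewhere down to $-y$, where they are hidden among the weak true edges of all experiments if $\theta(\theta+y)<\log(sM)$. Both conditions can hold when $\theta^2<2\log(s^{1/2}M^{1/4})$.

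To compare with existing procedures, consider identical networks with $s\asymp p$ and $4\le M=p^{o(1)}$. The hierarchical procedure never rejects a leaf whose $p$-value exceeds $\alpha/p^2$, so its threshold is at least $\theta^2=4\log p$. Given the core, Bonferroni and the procedure of Guo and Sarkar (2020) need at least $2\log p$. Algorithm 1 needs $\log p$, and this is optimal.

The table below shows the effect of outlying experiments when $s=M=p$ and $\Delta=0$. Here, the ordinary Bonferroni divisor is $p^3$, or $p^2$ if the core is known.

| Outlying experiments $J$ | Possible nulls on the core, $sJ$ | $\lim\log\mathcal N/\log p$ |
|---|---|---|
| $1$ | $p$ | $3/4$ |
| $p^{1/4}$ | $p^{5/4}$ | $1$ |
| $p^{1/2}$ | $p^{3/2}$ | $(3+\sqrt5)/4\approx1.31$ |
| $p^{1-o(1)}$ | $p^{2-o(1)}$ | $1+\sqrt3/2\approx1.87$ |

Experiments may also form several unknown groups. Since part (a) allows $\alpha$ to vanish subpolynomially, the following is immediate.

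**Corollary 1.** *Let $M=p^{o(1)}$ and fix $M_0\ge2$. Apply Algorithm 1 to every set of $M_0$ experiments at level $\alpha/\binom M{M_0}$. The combined procedure has level $\alpha$. Consider any $M_0$ experiments that satisfy the conditions of Theorem 3 with $J=0$. Whatever the other networks are, the power in these experiments tends to one if $\theta^2\ge(2+\epsilon)\log\max\{p^{2/M_0},\Delta,s^{1/2}\}$.*

Thus, when $s\asymp p$ and $\Delta\le p^{1/2}$, an experiment attains the multiplicity $p^{1/2}$ as soon as it has three similar partners. No tree has to be estimated.

## 6 Discussion

We have determined how far similarity among networks can reduce the correction needed for FWER control. Independence across experiments is essential for this reduction. If the columns could be copies of one another, the problem would contain the single-experiment problem, whose multiplicity $p^2$ cannot be improved (Lemma 2).

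The results have three limitations. First, they take valid $p$-values as input, whereas score $p$-values for Hawkes processes are valid only asymptotically. Second, the lower bounds concern procedures that are valid throughout Assumption 1, and a procedure that relies on the full Hawkes likelihood might do better. Third, the constants have not been optimized and Theorem 3 is a first-order result, so the gains at moderate $p$ remain to be assessed numerically. It would also be of interest to know which logarithmic factors in Theorem 2 are necessary.

## Appendix A: Proofs

We write $|\nu|$ for the total mass of a measure $\nu$ on $[0,1]^r$. Given $v$, the *upper part* of $\nu$ of a given mass is the submeasure of that mass on which $x^{[v]}$ is largest, with any atom at the cut split proportionally. The *lower part* is defined likewise. Both are exchangeable if $\nu$ is.

We begin with three lemmas. The first hides nulls in the data without changing their distribution, except through occasional columns of ones.

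**Lemma 1.** *Let $Q$ be an exchangeable distribution on $[0,1]^r$, and let $1\le v\le r$, $t\in(0,1]$ and $A\ge0$. Let $\rho\le MQ/2$ be an exchangeable measure, and put $W=A+|\rho|>0$. Suppose that, for all $q\in(0,1/2]$,*
$$\int F_{x,v}(q)\,d\rho\le\frac{qW}2,\qquad A+\int\bar F_{x,v}(1-q)\,d\rho\ge\frac{3qW}2.\tag{4}$$
*Call coordinate $k$ of a column $x$ exposed if $\min\{vx_k,x^{[v]}\}\ge t$. Let the columns be independent draws from $Q$, and let $rMY$ be the number of exposed entries rejected by a procedure of level $\alpha$. Then*
$$\mathbb EY\le\frac{\alpha e^A}{1-e^{-\kappa}},\qquad\kappa=\min\{tW/4,\ M/2\}.$$

*Proof.* We generate a column $X$ together with a set $U$ of nulls. With probability $A/(M+A)$, the column is *artificial*: all its coordinates equal one, and $U$ is a uniformly random set of size $v$. Otherwise, draw $X\sim Q$ and choose among the following mutually exclusive options, breaking ties uniformly at random.

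- With probability $\{d\rho/d(MQ)\}(X)$, let $U$ index the $v$ largest coordinates.
- For each exposed $k$, with probability $\kappa/(rM)$, let $U$ consist of $k$ and the indices of the $v-1$ largest other coordinates.
- With the remaining probability, let $U=\emptyset$.

The first two options have total probability at most $1/2+\kappa/M\le1$.

The law of $(X,U)$ is invariant under permutations of the coordinates. Hence, given any nonempty value of $U$, each $X_k$ with $k\in U$ has the same law as $X_K$ given $U\ne\emptyset$, where $K$ is uniform on $U$. We check that this is the law of a valid $p$-value. Multiply all probabilities by $M+A$. The event $U\ne\emptyset$ then has mass between $W$ and $W+\kappa\le3W/2$. For $q\le1/2$, the second option gives $\{X_K\le q\}$ mass at most
$$\kappa\left(v^{-1}\mathbf 1\{q\ge t/v\}+\mathbf 1\{q\ge t\}\right)\le2\kappa q/t\le qW/2.$$
By (4), the event $\{X_K\le q\}$ therefore has mass at most $qW$, and $\{X_K>1-q\}$ has mass at least $3qW/2$. These two bounds give validity on $(0,1/2]$ and on $[1/2,1)$, respectively.

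Now take $M$ independent copies of $(X,U)$. Given the sets of nulls, Assumption 1 holds, so a null is rejected with probability at most $\alpha$. With probability $(1+A/M)^{-M}\ge e^{-A}$, no column is artificial. Conditionally on this event, the columns are independent draws from $Q$. Given also the columns and the rejections, the sets of nulls are independent. A column with $N$ rejected exposed entries contains a rejected null with probability at least $\kappa N/(rM)$. Therefore,
$$\alpha\ge e^{-A}\,\mathbb E(1-e^{-\kappa Y})\ge e^{-A}(1-e^{-\kappa})\,\mathbb EY,$$
by concavity and $0\le Y\le1$. ∎

**Lemma 2.** *Consider disjoint groups of hypotheses, called units, each independently active with a common probability. All hypotheses in an inactive unit are nulls. Given the statuses, suppose that Assumption 1 holds and that the data have, as a sufficient statistic, one independent observation per unit, distributed as $N(\omega,1)$ if it is active and $N(0,1)$ otherwise. Let $N_1$ and $N_0$ be the expected numbers of active and inactive units. If $N_1,\omega\to\infty$ and $\omega^2\le(2-\epsilon')\log N_0$ for a fixed $\epsilon'>0$, then a procedure of level $\alpha$ makes rejections in an expected fraction at most $\alpha+o(1)$ of the active units.*

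*Proof.* Given the data, the statuses are independent. A unit whose observation is at most $\omega+\sqrt\omega$ is inactive with conditional probability at least
$$\pi=N_0\big/\big(N_0+N_1e^{\omega^2/2+\omega^{3/2}}\big),$$
and $\pi N_1\to\infty$. For fixed $\eta>0$, the probability of making rejections in more than $\eta N_1$ such units is thus at most $\alpha+e^{-\eta\pi N_1}$. There are $(1+o_{\mathbb P}(1))N_1$ active units, and only $o_{\mathbb P}(N_1)$ of them exceed $\omega+\sqrt\omega$. Letting $\eta\to0$ proves the claim. ∎

**Lemma 3.** *Let $a_0=\sqrt{2\log\mathcal K}$. There are $0\le z\le y<a_0$ such that*
$$a_0(a_0-y)=\log s,\qquad a_0(a_0+z)\ge\log(sM),\qquad y^2-z^2=2\log(J\vee1).\tag{5}$$
*In the first regime of (3), $a_0(y+z)=\log M$ and $y^2\le\log M$. In the second, $z=0$. In both, $y\ge\log M/(2a_0)$ and $y^2\le2\log M$.*

*Proof.* In the first regime, take $y=a_0-(\log s)/a_0$ and $z=\log(sM)/a_0-a_0$. The condition on $\gamma$ is equivalent to $z\ge0$. Direct calculation gives $y+z=(\log M)/a_0$ and $y-z=2\gamma a_0$. These identities imply (5), the lower bound on $y$, and $y^2\le a_0y\le\log M$.

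In the second regime, take $z=0$ and $y=\sqrt{2\log J}$. Then $a_0$ is the positive root of $a(a-y)=\log s$. This root increases with $J$ and equals $\sqrt{\log(sM)}$ on the boundary between the regimes. Hence $a_0^2\ge\log(sM)$ and $a_0y\ge\log M$. Finally, $J\le M$ gives $y^2\le2\log M$. ∎

**Proof of Theorem 1:** Let $G(u)$ be the number of columns with at least $u$ nulls. In such a column, $F_{P_m,u}$ is bounded by the empirical distribution function of any fixed $u$ null $p$-values. Thus
$$\mathbb EF_{P_m,u}(q)\le q,\qquad\mathbb E\bar F_{P_m,u}(1-q)\ge q.\tag{6}$$
For $X\in[0,1]$, convexity gives $\mathbb Ee^X\le\exp(2\mathbb EX)$ and $\mathbb Ee^{-X}\le\exp(-\mathbb EX/2)$. Let $w$ be the indicator of these $G(u)$ columns. By independence and Markov's inequality, $w$ violates any one constraint in (1) with probability at most $e^{-L}$. Hence, with probability at least $1-2\ell he^{-L}=1-\alpha/2$, we have $\widehat G(u)\ge G(u)$ for all $u\in\mathcal U$.

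Consider a column whose number of nulls lies in $[u,2u)$, where $u\in\mathcal U$, and put $t=\alpha/\{8\ell G(u)\}$. On the event above, a false rejection in this column requires one of two events. Either some null $p$-value is at most $t/u$, or $P_m^{[\lceil u/2\rceil]}\le t$. The first has probability at most $2t$. The second implies $F_{P_m,u}(t)\ge1/2$, and so has probability at most $2t$ by (6). Summing over at most $G(u)$ columns and over $\ell$ values of $u$ contributes a further $\alpha/2$. ∎

**Proof of Theorem 2:** Fix $u\in\mathcal U$, and put $g=\mathbb E\widehat G(u)$ and $v=\lceil u/512\rceil$. Since $L>1$, the indicator of a single column satisfies (1), so $1\le g\le M$.

*Step 1: condition (4) holds with $A=1$ and $W\ge g/(300L)$.* If $g<300L$, take $\rho=0$. Otherwise, let $w$ be the maximizer of smallest Euclidean norm in (1), and define
$$\nu(B)=\mathbb E\sum_mw_m\mathbf 1\{P_m\in B\}.$$
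Then $\nu\le MQ$ and $|\nu|=g$. Moreover, $\nu$ is exchangeable, because $w$ depends only on the sorted columns. Take expectations in (1), round $q$ to the grid, and use $2^{-h}\le1/(2M)$. For all $q\in(0,1/2]$, this gives
$$\int F_{x,u}(q)\,d\nu\le4qg+2L,\qquad\int\bar F_{x,u}(1-q)\,d\nu\ge qg/4-L.$$

We also have the pointwise bounds
$$\mathbf 1\{x^{[v]}\le q\}\le2F_{x,u}(q),\qquad\bar F_{x,u}(1-q)\le\mathbf 1\{x^{[v]}>1-q\}+\frac{\bar F_{x,v}(1-q)}{256}.$$
The first holds because $v-1\le u/2$. For the second, suppose that $x^{[v]}\le1-q$. Then all coordinates above $1-q$ are among the $v-1$ largest. If there are any, then $v\ge2$, and hence $v\le u/256$.

Let $\nu'$ be $\nu$ with its lower part of mass $4L$ removed. The last two displays imply
$$\nu'(x^{[v]}\le q)\le8qg,\qquad\nu'(x^{[v]}>1-q)+\frac1{256}\int\bar F_{x,v}(1-q)\,d\nu'\ge\frac{qg}4-5L.\tag{7}$$
Taking $q=1/2$ and using $5L\le g/60$ gives $\nu'(x^{[v]}>1/2)\ge g/16$. The upper part $\nu_1$ of $\nu'$ of mass $g/16$ is therefore carried by $\{x^{[v]}>1/2\}$.

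Put $\rho_0=\nu_1+\nu'/256$ and $W_0=5L+|\rho_0|$, so that $g/16\le W_0\le g/12$. By (7),
$$\int F_{x,v}(q)\,d\rho_0\le\frac{qg}{32}\le\frac{qW_0}2,\qquad5L+\int\bar F_{x,v}(1-q)\,d\rho_0\ge\min\left\{\frac g{16},\frac{qg}4\right\}\ge\frac{3qW_0}2.$$
Thus $\rho=\rho_0/(5L)\le MQ/2$ satisfies (4) with $A=1$ and $W\ge g/(80L)$.

*Step 2: comparison.* Fix $\eta\in(0,1]$. For each entry outside $\widehat{\mathcal R}$, the term in (2) exceeds $\alpha/(8\ell)$ for some $u$. For each fixed $u$, Markov's inequality gives $\widehat G(u)\le g/\eta$ with probability at least $1-\eta$. On that event, any such entry satisfies
$$\min\{vP_{km},P_m^{[v]}\}\ge\frac1{512}\min\{uP_{km},P_m^{[\lceil u/2\rceil]}\}\ge t:=\frac{\eta\alpha}{4096\,\ell g}.$$
By Lemma 1, the expected fraction of entries that satisfy this inequality and belong to $\mathcal R$ is at most
$$e\alpha'(1+1/\kappa)\le e\alpha'\{3+4/(tW)\}\le C'\ell L\alpha'/(\eta\alpha),$$
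for a universal constant $C'$. Summing over $u$,
$$\frac{\mathbb E|\mathcal R\setminus\widehat{\mathcal R}|}{rM}\le\ell\left\{\eta+\frac{C'\ell L\alpha'}{\eta\alpha}\right\}.$$
Take $\eta=(\ell L\alpha'/\alpha)^{1/2}$. If this exceeds one, the claim is trivial. ∎

**Proof of Theorem 3:** Put $a=\sqrt{2\log\mathcal N}$, and let $y,z$ be as in Lemma 3. Then $a^2\asymp\log p$. We use that $\bar\Phi(\xi)\le e^{-\xi^2/2}$ for $\xi\ge0$, with equality up to a factor $p^{o(1)}$ when $\xi=O(\sqrt{\log p})$. We pass to subsequences where convenient.

*Part (a).* Fix $\delta>0$ with $\theta\ge(1+2\delta)a$, and take any sequence of distributions satisfying the assumptions. Call a $p$-value *small* if it is at most $\mathcal N^{-1-2\delta}$. A true edge of a regular experiment has a small $p$-value with probability at least $1-\bar\Phi(\delta a)\to1$. We may assume that $M$ is constant, in which case we use the first step of Algorithm 1, or that $M\to\infty$, in which case we use the second. Consider one of the boundedly many calls in that step.

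*Screening.* We claim that all but $o_{\mathbb P}(s)$ core rows are kept, and that the number $D$ of nulls in the tested regular columns of kept rows is $O_{\mathbb P}(\mathcal N)$.

If $M$ is constant, then eventually $J=0$, and at most $\Delta=o(s)$ rows contain a discrepancy. Every other core row is kept with probability tending to one, since $n^{-1/M}\ge1/\mathcal N$. Every other non-core row is kept with probability at most $n^{-(M-1)/M}$. Hence $\mathbb ED\le\Delta+n^{1/M}$.

If $M\to\infty$, then eventually $J\le M/20$ and $M\ge10$. Consider a row with at most $M/20$ true edges in regular experiments. To be kept, it needs at least $M/8$ null $p$-values below the screening threshold. This has probability at most $2^M(2^{-8}n^{-16/M})^{M/8}=n^{-2}$, so with probability tending to one no such row is kept. In that case, at most $20\Delta/M$ non-core rows are kept, $D\le21\Delta$, and these $D$ null $p$-values are uniform.

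Next, all but $20\Delta/M=o(s)$ core rows have at most $M/20$ discrepancies. Small $p$-values eventually pass the screening threshold, so such a row is dropped only if at least $M/8$ of its true edges in regular experiments have $p$-values that are not small. By Markov's inequality, this has probability $o(1)$. The claim follows.

*Bounding $\widehat G$.* Condition on the screening data. Write $\lesssim$ for an inequality that holds up to a factor $p^{o(1)}$, with probability tending to one. We claim that, simultaneously for all $u$,
$$\widehat G(u)\lesssim e^{y^2/2}+\mathcal N/u.\tag{8}$$
For constant $M$, this follows from $\widehat G(u)\le1$. For $M\to\infty$, choose $q\in\mathcal Q$ with $\bar\Phi(z)/2<q\le\bar\Phi(z)$, which is possible because $z^2\le\log M$. Let $V$ be the number of tested $p$-values above $1-q$ in regular columns. The second constraint in (1) gives
$$\widehat G(u)\le\frac2q\left(L+J+\frac Vu\right).$$
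By (5), $(L+J)/q\lesssim e^{y^2/2}$. Since $a\ge a_0$, (5) also gives
$$\frac{\mathbb EV}q\le D+\frac{2sM\,\bar\Phi(a+z)}q\lesssim\mathcal N+sMe^{-a^2/2-az}\le2\mathcal N.$$
Markov's inequality now proves (8).

*Bounding the scores.* Put $u_1=\mathcal N^{1+\delta}e^{-y^2/2}$ and $t=\bar\Phi(y+2\delta a)\le e^{-y^2/2}\mathcal N^{-4\delta^2}$. Since $a(a-y)\ge\log s$ and $e^{y^2/2}\le M$, the expected number of tested $p$-values above $t$ in regular columns is at most
$$D+2sM\,\bar\Phi(a-y)\lesssim M\mathcal Ne^{-y^2/2}=Mu_1\mathcal N^{-\delta}.$$
Thus, all but $o_{\mathbb P}(M)$ regular columns have fewer than $u_1/2$ tested $p$-values above $t$.

Consider a small $p$-value in a kept row of such a column. For $u\le u_1$, (8) gives $\widehat G(u)\,uP_{km}\lesssim\mathcal N^{-\delta}$. For $u>u_1$, it gives
$$\widehat G(u)P_m^{[\lceil u/2\rceil]}\lesssim e^{y^2/2}t\le\mathcal N^{-4\delta^2}.$$
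The score is therefore polynomially small in $p$, whereas the rejection cutoff is $p^{-o(1)}$. Over all calls, these entries make up a fraction $1-o_{\mathbb P}(1)$ of the true edges in regular experiments. This proves (a).

*Part (b).* The class of distributions shrinks as $\theta$ increases, so we may take $\theta=(1-\delta)a$ for a fixed $\delta\in(0,1)$. In each case below, we bound the average power over a random choice of distribution that satisfies Assumptions 1–3 with probability tending to one. Unless stated otherwise, the $p$-values are independent, uniform for nulls, and distributed as $\bar\Phi(Z)$ with $Z\sim N(\theta,1)$ for true edges.

*Case 1: $\mathcal N=n^{1/M}$.* Put each row in the core independently with probability $3s/(4n)$, and let all networks equal the core. Apply Lemma 2 to the rows, with $\omega=\sqrt M\theta$ and $N_0\ge n/2$.

*Case 2: $\mathcal N=\Delta$.* Fix a core of size $s$, and delete each of its $sM$ entries independently with probability $\Delta/(2sM)$. Apply Lemma 2 to these entries, with $\omega=\theta$ and $N_0=\Delta/2$.

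In the remaining cases, $\mathcal N=\mathcal K$ and $a=a_0$. We fix the core and regard the other rows as part of the randomization of the procedure.

*Case 3: $\log M=o(\log p)$.* By Lemma 3, $a^2=(1+o(1))\log s$. Let all networks equal a core of size $s$. Put $q=1/\log p$, $\tau=\bar\Phi(\theta+\sqrt\theta)$ and $v=\lceil1/\tau\rceil$. Fix an experiment, with column $X$, and let $K$ be a uniformly random core row. The number of coordinates above $1-q$ is binomial with mean $s^{1-(1-\delta)^2/2+o(1)}$, while $v=s^{(1-\delta)^2/2+o(1)}$. Hence the event $E=\{X_K\ge\tau,\ X^{[v]}>1-q\}$ has probability tending to one.

We now modify this one column. With probability $q$, replace it by ones and let the set $U$ of nulls be a uniformly random set of size $v$. Otherwise, let $U$ consist of $K$ and the indices of the $v-1$ largest other coordinates if $E$ occurs, and let $U=\emptyset$ if it does not.

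Given $U\ne\emptyset$, a uniformly chosen null $p$-value is at least $\tau$. It is at most $1-q$ with probability at most $1/v\le\tau$, and it equals one with probability at least $q$. It is therefore valid. By the symmetry argument in Lemma 1, Assumption 1 holds given $U$. In terms of the unmodified array, it follows that
$$(1-q)\,\mathbb P(E\text{ occurs and row }K\text{ is rejected in this experiment})\le\alpha.$$
The power in each experiment is thus at most $\alpha+o(1)$.

*Case 4: $\log M\asymp\log p$.* By Lemma 3, $y^2\asymp\log p$. Let
$$v=\left\lceil\exp\{(1-\delta)^2(a^2-y^2)/2\}\right\rceil,\qquad b=\lfloor s/v\rfloor.$$
By (5), $\log s=(a^2-y^2)/2+(a-y)^2/2$ and $a^2-y^2\ge\log s$. Hence, for some constant $c>0$,
$$b\ge p^c\,e^{(a-y)^2/2}.\tag{9}$$

Take a core of size $bv\in[s/2,s]$, put $A_0=(J\vee1)/\log p$, and draw the columns independently from the following exchangeable distribution $Q$.

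- With probability $A_0/M$, the column is outlying and consists of ones.
- Otherwise, partition the core uniformly at random into $b$ groups of size $v$. All members of a group share the $p$-value $\bar\Phi(Z)$, where $Z\sim N(\theta,1)$ independently across groups.

By Markov's inequality, there are at most $J$ outlying columns with probability tending to one. Given their positions, Assumptions 1–3 then hold, with every regular network equal to the core.

Put $W=A_0/\{4\bar\Phi(z)\}$, which equals $e^{y^2/2}p^{o(1)}$ by (5). We claim that
$$MQ(x^{[v]}>1-q)\ge4qW\qquad(0<q\le1/2).\tag{10}$$
For $q\le\bar\Phi(z)$, the outlying columns alone give (10). This covers all $q$ in the second regime of (3). In the first regime, it remains to consider $q=\bar\Phi(\xi)$ with $0\le\xi\le z$. The regular columns contribute at least $(M/4)\min\{1,b\bar\Phi(\theta+\xi)\}$ to the left side. We have $M/W\to\infty$, because $y^2\le\log M$. By (9) and $a(y+z)=\log M$, we also have, uniformly in $\xi$,
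$$\frac{Mb\,\bar\Phi(\theta+\xi)}{\bar\Phi(\xi)}\ge p^{c-o(1)}M\exp\left\{\frac{(a-y)^2}2-\frac{a^2}2-az\right\}=p^{c-o(1)}e^{y^2/2}.$$
The right side eventually exceeds $16W$, which proves (10).

Let $\rho$ be one half of the upper part of $MQ$ of mass $2W$. By (10) with $q=1/2$, this part exists and is carried by $\{x^{[v]}>1/2\}$. By (10) again, $\rho(x^{[v]}>1-q)\ge2qW$. Hence (4) holds with $A=0$. Apply Lemma 1 with
$$t=\min\left\{v\bar\Phi(\theta+\sqrt\theta),\ \bar\Phi((1-\delta)y)\right\}=e^{-(1-\delta)^2y^2/2}p^{o(1)}.$$
Then $tW\to\infty$, and so $\kappa\to\infty$.

Finally, (9) gives $b\,\bar\Phi\{(1-\delta)(a-y)\}\to\infty$, so a regular column satisfies $x^{[v]}\ge t$ with probability tending to one. Each entry also satisfies $vx_k\ge t$ with probability tending to one. Thus, all but a vanishing expected fraction of the entries are exposed, and Lemma 1 bounds the power by $\alpha+o(1)$. ∎
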